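\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\qdl}{\textup{Qd}\ensuremath{\mathcal{L}}}
\newcommand{\qs}{\textup{QdTL}\ensuremath{^{\ast}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dom}{\mathbin{\&}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\now}{\mathsf{now}\,}
\newcommand{\tm}{\mathsf{time}}
\newcommand{\stp}{\mathsf{step}}
\newcommand{\trm}{\mathsf{term}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\any}{\mathit{any}}
\newcommand{\Div}{\mathit{Div}}
\newcommand{\first}{\mathrm{first}\,}
\newcommand{\last}{\mathrm{last}\,}

\title{A Relatively Complete Calculus for First-Order CTL$^{\ast}$ Properties of Distributed Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
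\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hou's logic QdTL for distributed hybrid systems is complete relative to quantified differential equations for temporal formulas of the shapes $[\alpha]\Box\phi$ and $\dia\alpha\Diamond\phi$. We extend this theorem to a full first-order version of CTL$^{\ast}$. Its trace formulas freely nest until, since, Boolean connectives, real-time constraints, and quantifiers over objects and reals, under either path quantifier. Traces may abort, flow forever, or iterate infinitely often, and solutions of differential equations need not be unique. As in QdTL, states are arbitrary first-order structures and assignments are injective or choose a single value. Differential equations may carry blocks of quantifiers. For ordinary hybrid programs, we obtain completeness relative to ordinary differential equations. This includes the nested temporal formulas of dTL$^2$ over programs with loops. If trace formulas use neither quantifiers nor time or step constraints, loops are finite, and solutions are unique, we show that a monitor with finitely many bits and a timer suffices.
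\end{abstract}

\section{Introduction}\label{sec:intro}
Cars on a highway and aircraft in a control sector move continuously, take discrete decisions, and come and go as time passes. They form \emph{distributed hybrid systems}~\cite{Platzer12}. Most requirements on such systems concern whole runs, and many relate different moments of the same run: each request is answered before a deadline, each participant is served again and again, or no aircraft flies through a place that another has just left.

Quantified differential dynamic logic (\qdl)~\cite{Platzer12} describes distributed hybrid systems by programs $\alpha$ and reasons about their final states. Hou~\cite{Hou12} added temporal operators and showed that the resulting logic, QdTL, is complete relative to the first-order logic of quantified differential equations (FOQD). The temporal formulas covered by that theorem are $[\alpha]\Box\phi$ and its dual $\dia\alpha\Diamond\phi$, for state formulas $\phi$. For $[\alpha]\Diamond\phi$, Hou gives sound rules under a semantics that ignores non-terminating traces. Combinations in the style of CTL$^{\ast}$~\cite{EmersonH86} are left as future work.

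We prove relative completeness for a logic \qs{} whose trace formulas are closed under until, since, Boolean connectives, and first-order quantifiers, and can refer to elapsed time. We also admit infinite runs. There are three obstacles. Quantifiers carry unbounded information across a sequential composition. The truth value of a formula can change infinitely often during one continuous evolution. Finally, a quantified differential equation can have many solutions, so running it twice for the same duration need not reproduce the same states.

One axiom overcomes all three. It guesses a description of a trace, called a \emph{tape}, makes the program check the tape as it runs, and reads the temporal formula off the tape. The guess needs no new logical construct, because non-uniqueness supplies it: one linear quantified differential equation can produce an arbitrary relation. Our contributions are the following.
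\begin{itemize}
\item We give a sound calculus for \qs{} and prove it complete relative to FOQD (Theorems~\ref{thm:sound} and~\ref{thm:complete}). We use the states of~\cite{Hou12}, the assignments handled by its calculus, and the quantifier blocks of~\cite{Platzer12}. The proof does not assume completeness of \qdl.
\item For ordinary hybrid programs, we prove completeness for the same temporal language relative to ordinary differential equations (Theorem~\ref{thm:ordinary}).
\item For CTL$^{\ast}$ with past, over programs with finite loops and unique solutions, we replace the tape by a finite monitor (Theorem~\ref{thm:monitor}).
\item We illustrate the calculus on wake separation for arbitrarily many aircraft.
\end{itemize}

\section{Related Work}\label{sec:related}
QdTL lifts Platzer's logic dTL~\cite{Platzer07} to distributed systems. For ordinary hybrid systems, Jeannin and Platzer~\cite{JeanninP14} extended dTL to dTL$^2$, which has alternating modalities and nested $\Box$ and $\Diamond$, but no until. Their completeness theorem covers programs without repetition, and Zhang~\cite{Zhang26} still lists completeness for general programs as open in 2026. Ahmad and Jeannin~\cite{AhmadJ21} treat a single time-bounded $\Box$ or $\Diamond$ applied to a state formula. Brieger et al.~\cite{BriegerMP24} prove completeness for communicating hybrid programs, with assertions about histories of discrete communication events.

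More is known for discrete systems. Propositional process logic has a complete axiomatization~\cite{HarelKP82}. Beckert and Bruns~\cite{BeckertB13} give a relatively complete calculus for temporal properties of deterministic programs. Zhang~\cite{Zhang26} gives a relatively complete cyclic calculus for first-order process logic over finite traces of regular programs on the integers, using labels that record the trace. These results do not involve continuous evolution.

We borrow several ideas. The tape is a prophecy variable in the sense of Abadi and Lamport~\cite{AbadiL91}. Constraining an unchanging variable through tests and evolution domains is the device of Hou's liveness rule~\cite[Sect.~8]{Hou12}, where the variable holds one bit. Our finite monitors adapt the temporal testers of Kesten and Pnueli~\cite{KestenP05} by treating a whole continuous evolution as one step. Non-temporal loops are handled by Harel's method~\cite{HarelKT00}, and the definition of the natural numbers by an oscillator is Platzer's~\cite{Platzer08}.

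\section{Syntax of \qs}\label{sec:syntax}
There are finitely many object sorts and the sort $\RR$. Terms are built from variables, function symbols, the arithmetic operations $0,1,+,-,\cdot$, and conditionals with first-order conditions. Fresh symbols of every type are available. Programs change function symbols and never variables. We identify expressions that differ only in the names of bound variables.

\subsection{Quantified Hybrid Programs}
Programs are given by the grammar
\[
\alpha,\beta ::= \forall\vv i\, f(\vv s):=\theta \mid \EE\dom\chi \mid\ ?\chi \mid \alpha\cup\beta \mid \alpha;\beta \mid \alpha^{\ast} \mid (\EE\dom\chi)^{\infty} \mid \alpha^{\omega}.
\]
Here $\chi$ is a first-order formula, $\vv i$ is a possibly empty block of sorted variables, and $\EE$ is a finite system of equations $\forall\vv i\, f(\vv s)'=\theta$ with real-valued $f$; cf.~\cite[Sect.~3.2]{Platzer12}. The symbols changed by an assignment or a system do not occur in its argument vectors $\vv s$. A domain that should hold for all $\vv i$ is written $\forall\vv i\,\chi$, and the domain $\mathit{true}$ is omitted.

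As in the calculus of~\cite{Hou12}, each assignment is of one of two kinds. It is \emph{injective} if, in every state, different values of $\vv i$ give different values of $\vv s$. Otherwise it must be a \emph{choice} $\forall\vv i\, n:=\theta$ with nullary $n$. We write $n:=\ast$ for $\forall i\, n:=i$.

The last two constructs are not part of QdTL. The evolution $(\EE\dom\chi)^\infty$ may continue forever, and $\alpha^\omega$ repeats $\alpha$ finitely or infinitely often.

\subsection{State and Trace Formulas}
\emph{State formulas} $\phi,\psi$ and \emph{trace formulas} $\pi,\varrho$ are given by
\begin{align*}
\phi,\psi &::= \theta_1=\theta_2 \mid \theta_1\ge\theta_2 \mid \neg\phi \mid \phi\wedge\psi \mid \exists i\,\phi \mid \dia\alpha\phi \mid \dia\alpha\pi,\\
\pi,\varrho &::= \now\phi \mid \tm=u \mid \stp=u \mid \trm \mid \neg\pi \mid \pi\wedge\varrho \mid \exists i\,\pi \mid \pi\U\varrho \mid \pi\Si\varrho,
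\end{align*}
where $i$ is a variable of any sort and $u$ is a real variable. We define $\vee,\to,\leftrightarrow,\forall$ as usual and let $[\alpha]$ abbreviate $\neg\dia\alpha\neg$. Further, $\Diamond\pi\equiv\pi\vee((\now\mathit{true})\U\pi)$ and $\Box\pi\equiv\neg\Diamond\neg\pi$. Metric operators are definable. For instance, until with a deadline $\delta$ is
\[
\exists u\,\bigl(\tm=u\wedge\pi\U(\varrho\wedge\tm\le u+\delta)\bigr),
\]
where $\tm\le\theta$ abbreviates $\exists v\,(\tm=v\wedge\now v\le\theta)$.

A state formula is \emph{non-temporal} if it contains no trace formula. As in~\cite{Hou12}, FOQD consists of the non-temporal formulas in which every program is a single evolution $\EE\dom\chi$ with first-order $\chi$.

\section{Semantics of \qs}\label{sec:semantics}
\subsection{Trace Semantics of Quantified Hybrid Programs}
Each object sort denotes a fixed infinite set. A \emph{state} $\sigma$ assigns a value to each variable and an arbitrary function of the right type to each function symbol. The state $\sigma_i^e$ results from giving $i$ the value $e$.

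\begin{definition}[Hybrid Trace]
A \emph{trace} is a nonempty finite or infinite sequence $\nu=(\nu_0,\nu_1,\dots)$ of \emph{pieces}, each a map from an interval $[0,r_n]$ to states. In a finite trace, the last piece may instead have domain $[0,\infty)$, or it may be followed by the mark $\Lambda$, in which case $\nu$ \emph{aborts}. All other finite traces \emph{terminate}.

Let $T_n=\sum_{j<n}r_j$. A \emph{position} of $\nu$ is a pair $(n,b)$ with $b-T_n$ in the domain of $\nu_n$. The state there is $\nu(n,b)=\nu_n(b-T_n)$. Pairs of reals, and hence positions, are ordered lexicographically by $\prec$.
\end{definition}
We write $\first\nu$ for $\nu(0,0)$. For terminating $\nu$, we write $\last\nu$ for its last state, $|\nu|$ for its number of pieces, and $\|\nu\|$ for its duration. The piece of duration $0$ at $\sigma$ is $\hat\sigma$.

A \emph{solution} of $\EE$ is a map $\varphi$ from $[0,r]$ or $[0,\infty)$ to states with two properties. For each equation $\forall\vv i\,f(\vv s)'=\theta$ and each value of $\vv i$, the value of $f(\vv s)$ along $\varphi$ is differentiable and its derivative is the value of $\theta$ (no condition if $r=0$). Everything not addressed by a left-hand side stays constant. The solution is \emph{within} $\chi$ if all its states satisfy $\chi$.

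\begin{definition}[Trace Semantics]\label{def:traces}
The set $\mu(\alpha)$ consists of the following traces.
\begin{enumerate}
\item For an assignment, all $(\hat\sigma,\hat\tau)$ where $\tau$ results from $\sigma$ by setting $f(\vv s)$ to $\theta$, with $\vv s,\theta$ evaluated in $\sigma$. This is done for all values of $\vv i$ at once in an injective assignment, and for some one value in a choice.
\item For $\EE\dom\chi$, all $(\varphi)$ with $\varphi$ a solution of finite duration within $\chi$, and all $(\hat\sigma,\Lambda)$ with $\sigma\not\models\chi$. For $(\EE\dom\chi)^\infty$, also the solutions on $[0,\infty)$ within $\chi$.
\item For $?\chi$, all $(\hat\sigma)$ with $\sigma\models\chi$ and all $(\hat\sigma,\Lambda)$ with $\sigma\not\models\chi$.
\item For $\alpha\cup\beta$, the traces of $\alpha$ and of $\beta$.
\item For $\alpha;\beta$, the non-terminating traces of $\alpha$, and the concatenations $\nu\circ\varsigma$ of terminating $\nu\in\mu(\alpha)$ with $\varsigma\in\mu(\beta)$ such that $\last\nu=\first\varsigma$.
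\item For $\alpha^\ast$, the traces of $?\mathit{true}$, of $\alpha$, of $\alpha;\alpha$, and so on. For $\alpha^\omega$, also the infinite concatenations $\nu^0\circ\nu^1\circ\cdots$ of terminating $\nu^j\in\mu(\alpha)$ with $\last\nu^j=\first\nu^{j+1}$.
\end{enumerate}
\end{definition}
The aborting traces in clause 2 follow~\cite{JeanninP14}. They are not listed in~\cite{Hou12}, but the soundness proof there assumes that every program has a trace from every state, so we read QdTL with this convention. Clause 6 includes Zeno traces.

\subsection{Valuation of State and Trace Formulas}
\begin{definition}[Valuation]\label{def:val}
Comparisons, Boolean connectives, and quantifiers in state formulas have their usual meaning. We put $\sigma\models\dia\alpha\phi$ iff some terminating $\nu\in\mu(\alpha)$ has $\first\nu=\sigma$ and $\last\nu\models\phi$. We put $\sigma\models\dia\alpha\pi$ iff some $\nu\in\mu(\alpha)$ has $\first\nu=\sigma$ and $\nu,(0,0)\models\pi$. At a position $p=(n,b)$, Boolean connectives are as usual, and:
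\begin{enumerate}
\item $\nu,p\models\now\phi$ iff $\nu(p)\models\phi$.
\item $\tm=u$ holds iff $u$ has value $b$, and $\stp=u$ holds iff $u$ has value $n$. The atom $\trm$ holds iff $\nu$ terminates.
\item $\nu,p\models\exists i\,\pi$ iff $\nu_i^e,p\models\pi$ for some $e$, where $\nu_i^e$ gives $i$ the value $e$ in all states.
\item $\nu,p\models\pi\U\varrho$ iff $\varrho$ holds at some position $q\succ p$ and $\pi$ holds at all positions strictly between $p$ and $q$. The clause for $\Si$ is the same with $q\prec p$.
\end{enumerate}
\end{definition}
A state formula is \emph{valid} if it holds in all states. We say that $\alpha$ \emph{leads} from $\first\nu$ to $\last\nu$ if $\nu\in\mu(\alpha)$ terminates. Symbols that do not occur in a formula do not affect its truth value; we use this tacitly for fresh symbols.

\subsection{Conservative Extension}
\begin{proposition}\label{prop:cons}
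When $\Box\phi$ and $\Diamond\phi$ are read as $\Box\,\now\phi$ and $\Diamond\,\now\phi$, every QdTL formula has the same truth value in \qs{} as in QdTL.
\end{proposition}

\section{Wake Separation in Distributed Air Traffic Control}\label{sec:atc}
Let aircraft $i$ have planar position $x(i)$, velocity $d(i)$, and angular velocity $\Omega(i)$. We use the flight dynamics of~\cite{Hou12} and let any aircraft change course at any time:
\begin{align*}
\mathit{fly}&\equiv\forall i\,\bigl(x(i)'=d(i),\ d_1(i)'=-\Omega(i)d_2(i),\ d_2(i)'=\Omega(i)d_1(i)\bigr),\\
\mathit{atc}&\equiv(n:=\ast;\ o:=\ast;\ \Omega(n):=o;\ \mathit{fly})^\ast.
\end{align*}
An aircraft leaves turbulence behind, so the others should keep distance $\rho$ from every point it has visited during the last $\delta$ time units:
\begin{multline*}
\mathit{Wake}\equiv\forall j\,\forall y\,\forall u\ \Box\bigl(\now x(j)=y\wedge\tm=u\to\\
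\Box(\tm\le u+\delta\to\now\forall i\ne j\ \|x(i)-y\|\ge\rho)\bigr).
\end{multline*}
This formula carries an aircraft, a point, and a time across a temporal operator. Let $\mathit{Sep}\equiv\forall i\ne j\ \|x(i)-x(j)\|\ge\rho+V\delta$. If speeds are bounded by $V$, then every run that maintains this larger distance also respects wakes:
\begin{equation}\label{eq:wake}
(\forall i\ \|d(i)\|\le V)\to[\mathit{atc}](\Box\,\now\mathit{Sep}\to\mathit{Wake}).
\end{equation}
We return to~(\ref{eq:wake}) in Section~\ref{sec:verify}.

\section{Proof Calculus for First-Order Temporal Properties}\label{sec:calculus}
\subsection{Proof Rules}
The calculus consists of propositional tautologies, modus ponens, and the schemata in Fig.~\ref{fig:rules}.

\begin{figure}[t]
\small
\begin{gather*}
(\exists\mathit{gen})\ \frac{\phi\to\psi}{\exists i\,\phi\to\exists i\,\psi}\qquad
(\dia{}\mathit{gen})\ \frac{\phi\to\psi}{\dia\alpha\phi\to\dia\alpha\psi}\qquad
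(\mathit{ind})\ \frac{\dia\alpha\phi\to\phi}{\dia{\alpha^\ast}\phi\to\phi}\\[1ex]
(\mathit{con})\ \frac{v>0\wedge\phi(v)\to\dia\alpha\phi(v-1)}{\exists v\,\phi(v)\to\dia{\alpha^\ast}\exists v{\le}0\,\phi(v)}\qquad
(\dia{:=})\ \frac{\mathit{Upd}(g)\to(\psi\leftrightarrow\phi_f^g)}{\psi\leftrightarrow\dia{\forall\vv i\,f(\vv s):=\theta}\phi}\\[1ex]
(\dia{{:}\ast})\ \dia{\forall\vv i\,n:=\theta}\phi\leftrightarrow\exists\vv i\,\dia{n:=\theta}\phi\qquad
(\dia?)\ \dia{?\chi}\phi\leftrightarrow\chi\wedge\phi\\
(\dia\cup)\ \dia{\alpha\cup\beta}\phi\leftrightarrow\dia\alpha\phi\vee\dia\beta\phi\qquad
(\dia;)\ \dia{\alpha;\beta}\phi\leftrightarrow\dia\alpha\dia\beta\phi\\
(\dia\infty)\ \dia{(\EE\dom\chi)^\infty}\phi\leftrightarrow\dia{\EE\dom\chi}\phi\qquad
(\dia\omega)\ \dia{\alpha^\omega}\phi\leftrightarrow\dia{\alpha^\ast}\phi\\[1ex]
\begin{aligned}
(\mathit{tape})\ \dia\alpha\pi\leftrightarrow{}&\exists P\,\exists\vv H\,\exists w\,\Bigl(W\wedge\pi^\sharp(0,0)\wedge{}\\
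&\dia{k:=0;t:=0}\bigl((w=1\wedge\dia{\check\alpha}L(k-1,t))\vee(w=0\wedge\Div_\alpha)\bigr)\Bigr)
\end{aligned}
\end{gather*}
\caption{The \qs{} calculus. In $\mathit{con}$, the variable $v$ does not occur in $\alpha$. In $\dia{{:}\ast}$, the variables $\vv i$ are not free in $\phi$. In $\dia{:=}$, the assignment is injective and $g$ is fresh.}
\label{fig:rules}
\end{figure}

\subsubsection{Non-temporal Rules}
These are the familiar rules of dynamic logic~\cite{HarelKT00,Platzer12}. We state the assignment rule by renaming, so that it applies in front of any modality. There, $\phi_f^g$ replaces every occurrence of $f$ by $g$, also inside programs, and
\[
\mathit{Upd}(g)\equiv(\forall\vv i\ g(\vv s)=\theta)\wedge\forall\vv x\,\bigl((\forall\vv i\ \vv x\ne\vv s)\to g(\vv x)=f(\vv x)\bigr).
\]

\subsubsection{Set Quantifiers}
Let $F$ contain atoms $X(\vv\theta)$ for an auxiliary relation symbol $X$, possibly in tests and domains. With a fresh real-valued function symbol $h$, we use the abbreviation
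\begin{equation}\label{eq:set}
\exists X\,F\ \equiv\ \dia{\forall\vv x\,\forall u\ h(\vv x,u)'=h(\vv x,u+1)}\,F^h,
\end{equation}
where $F^h$ replaces each $X(\vv\theta)$ by $h(\vv\theta,0)=1$. The equation is a version of the classical example $y_n'=y_{n+1}$ of non-uniqueness in infinite dimension.

\begin{lemma}\label{lem:set}
The formula $\exists X\,F$ holds in $\sigma$ iff $F$ holds in $\sigma$ for some relation $X$, which all programs in $F$ leave unchanged.
\end{lemma}

\subsubsection{The Temporal Axiom}
Fix $\dia\alpha\pi$, with the bound variables of $\pi$ renamed so that they do not occur in $\alpha$. Let $\vv f$ list the symbols that $\alpha$ changes. A \emph{tape} consists of a relation $P\subseteq\RR^2$, intended as the set of positions, and relations $\vv H=(H_f)_{f\in\vv f}$, intended as the graphs of the $f$ at each position. Define
\begin{align*}
M(a,b)\equiv{}&P(a,b)\wedge\textstyle\bigwedge_{f\in\vv f}\forall\vv x\,\forall y\,\bigl(H_f(a,b,\vv x,y)\leftrightarrow f(\vv x)=y\bigr),\\
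L(a,b)\equiv{}&\neg\exists q\,\bigl(P(q)\wedge(a,b)\prec q\bigr),\\
W\equiv{}&\forall a,b\,\bigl(P(a,b)\to a\ge0\wedge b\ge0\bigr)\wedge{}\\
&\forall a,b,\bar a,\bar b\,\bigl(P(a,b)\wedge P(\bar a,\bar b)\wedge a<\bar a\to a+1\le\bar a\wedge b\le\bar b\bigr).
\end{align*}
Here and below, $p,q,\bar q$ are pairs of fresh real variables. Thus $M$ says that the current state matches the tape at $(a,b)$, and $L$ says that the tape has no later position. Formula $W$ will prevent a run from skipping parts of the tape.

Let $k,t$ be fresh nullary real function symbols, which count pieces and elapsed time. Put $\tick\equiv(?M(k,t);k:=k+1)$. Fig.~\ref{fig:instr} defines a program $\check\beta$ that checks terminating traces of $\beta$ against the tape, and a formula $\Div_\beta$ that does so for non-terminating traces.

\begin{figure}[t]
\small
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l@{\quad}l@{\quad}l}
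\text{program}&\text{instrumented program}&\Div\\\hline
\mathcal A&\tick;\mathcal A;\tick&\mathit{false}\\
?\chi&?\chi;\tick&\neg\chi\wedge M(k,t)\wedge L(k,t)\\
\EE\dom\chi&(\EE,t'=1\dom\chi\wedge M(k,t));k:=k+1&\neg\chi\wedge M(k,t)\wedge L(k,t)\\
\beta^\infty&\check\beta&\Div_\beta\vee\forall u\,\dia{\check\beta}\,t\ge u\\
\beta\cup\gamma&\check\beta\cup\check\gamma&\Div_\beta\vee\Div_\gamma\\
\beta;\gamma&\check\beta;\check\gamma&\Div_\beta\vee\dia{\check\beta}\Div_\gamma\\
\beta^\ast&\tick\cup(\check\beta;\check\beta^\ast)&\dia{\check\beta^\ast}\Div_\beta\\
\beta^\omega&\tick\cup(\check\beta;\check\beta^\ast)&\dia{\check\beta^\ast}\Div_\beta\vee\mathit{Rep}_\beta
\end{array}
\]
\[
\mathit{Rep}_\beta\equiv\exists X\,\bigl(X(k,t)\wedge[\check\beta^\ast](X(k,t)\to\dia{\check\beta}X(k,t))\bigr)
\]
\caption{Checking a program against a tape. Here $\mathcal A$ is an assignment, and $\check\beta^\ast$ is the repetition of $\check\beta$.}
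\label{fig:instr}
\end{figure}

It remains to read $\pi$ off the tape. Let $\any\equiv(?\mathit{true}\cup\gamma_1\cup\dots\cup\gamma_l)^\ast$, where the $\gamma_j$ are the assignments and evolutions $\EE\dom\chi$ occurring in $\alpha$. Let $w$ be a fresh real variable. For $p=(a,b)$, the state formula $\pi^\sharp(p)$ is defined by recursion. It commutes with $\neg$, $\wedge$, and $\exists i$. The atoms $\tm=u$, $\stp=u$, and $\trm$ become $b=u$, $a=u$, and $w=1$. Finally,
\begin{align*}
(\now\phi)^\sharp(p)&\equiv\dia\any(M(p)\wedge\phi),\\
(\pi\U\varrho)^\sharp(p)&\equiv\exists q\,\bigl(P(q)\wedge p\prec q\wedge\varrho^\sharp(q)\wedge\forall\bar q\,(P(\bar q)\wedge p\prec\bar q\prec q\to\pi^\sharp(\bar q))\bigr),
\end{align*}
and $\Si$ is treated like $\U$ with the order reversed. After one application of $\mathit{tape}$, the non-temporal rules decompose $\check\alpha$ along the structure of $\alpha$.

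\subsection{Soundness and Completeness}
\begin{theorem}[Soundness of \qs]\label{thm:sound}
Every formula derivable in the calculus from valid formulas is valid.
\end{theorem}

Already \qdl{} has no effective complete axiomatization~\cite{Platzer12}, so completeness has to be relative to an oracle.

\begin{theorem}[Relative Completeness of \qs]\label{thm:complete}
For the programs of Section~\ref{sec:syntax} and the states of Section~\ref{sec:semantics}, every valid \qs{} state formula is derivable in the calculus of Fig.~\ref{fig:rules} from valid FOQD formulas. Moreover, every state formula is equivalent to a FOQD formula, and this equivalence is derivable in the same way.
\end{theorem}

By Proposition~\ref{prop:cons}, this covers all of QdTL, including $[\alpha]\Diamond\phi$ and $\dia\alpha\Box\phi$ with aborting traces taken into account. The oracle is strong: by Lemma~\ref{lem:set}, FOQD over unrestricted states contains second-order logic, and the proof uses this. Section~\ref{sec:ordinary} shows that ordinary hybrid programs need only the usual, weaker oracle.

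\section{Verification of Wake Separation}\label{sec:verify}
To illustrate the axiom, we outline its use on~(\ref{eq:wake}). All traces of $\mathit{atc}$ terminate, and $\Div_{\mathit{atc}}$ is equivalent to $\mathit{false}$. By $\mathit{tape}$, we must show $(\Box\,\now\mathit{Sep}\to\mathit{Wake})^\sharp(0,0)$ for every tape that satisfies $W$ and that the instrumented program can check to its end.

Let the first-order formula $\mathit{Lip}(p)$ say that the tape holds the graph of a position function $x_q$ at each $q\preceq p$ in $P$, and that $\|x_q(j)-x_{\bar q}(j)\|\le V|b-\bar b|$ for all $j$ and any two such $q=(a,b)$ and $\bar q=(\bar a,\bar b)$. The loop invariant is
\[
W\wedge(\forall i\ \|d(i)\|\le V)\wedge M(k-1,t)\wedge\mathit{Lip}(k-1,t).
\]
The first $\tick$ establishes it. By $W$, no tape position lies strictly between the end of one checked piece and the start of the next. The instrumented assignments therefore preserve the invariant, since they change neither $x$ nor $d$. The instrumented flight preserves it because $\|d(i)\|^2$ has derivative $0$, so that each aircraft moves at speed at most $V$. At the end, $L(k-1,t)$ extends the Lipschitz bound to the whole tape. If $x_q(j)=y$, and $\mathit{Sep}$ holds at a position $\bar q$ at most $\delta$ time units later, then for $i\ne j$
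\[
\|x_{\bar q}(i)-y\|\ge\|x_{\bar q}(i)-x_{\bar q}(j)\|-V\delta\ge\rho,
\]
which is what $\mathit{Wake}$ requires.

\section{Ordinary Hybrid Systems and Finite Monitors}\label{sec:ordinary}
In this section, formulas in the middle of a derivation may have state formulas as tests and domains. The formulas to be proved and the oracle keep first-order tests and domains.

A formula is \emph{ordinary} if its only sort is $\RR$, its non-arithmetic function symbols are nullary, it has no conditional terms, and its differential equations have no quantifier prefix. Let FOD be the ordinary part of FOQD, the first-order logic of polynomial differential equations (cf.~\cite{Platzer08}). The tapes of ordinary programs are closed sets, and a closed set can be named by one real number.

\begin{lemma}\label{lem:closed}
The set $\NN$ is definable in FOD. For each $m\ge1$ there is a FOD formula $C_m(z,\vv y)$, whose truth value depends only on $z$ and $\vv y$, such that the sets $\{\vv y:C_m(z,\vv y)\}$ for $z\in\RR$ are exactly the closed subsets of $\RR^m$.
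\end{lemma}

The \emph{ordinary calculus} differs from Fig.~\ref{fig:rules} in two ways. Instead of~(\ref{eq:set}), the formula $\exists X\,F$ abbreviates $\exists z\,F^z$, where $F^z$ replaces $X(\vv\theta)$ by $C_m(z,\vv\theta)$. And for ordinary $\EE$ containing $t'=1$, first-order $\chi$, and fresh $u$, it has the axiom
\[
(\&)\quad\dia{\EE\dom\chi\wedge\psi}\phi\leftrightarrow\exists u\,\bigl([\EE\dom\chi\wedge t\le u]\psi\wedge\dia{\EE\dom\chi}(t=u\wedge\phi)\bigr).
\]

\begin{theorem}[Ordinary Hybrid Systems]\label{thm:ordinary}
For ordinary \qs{} formulas, the ordinary calculus is sound and is complete relative to FOD.
\end{theorem}

For CTL$^\ast$ proper, we can do without a tape. Call $\dia\alpha\pi$ \emph{simple} if
\begin{itemize}
\item $\pi$ is built from $\trm$ and formulas $\now\phi$ by $\neg,\wedge,\U,\Si$,
\item $\alpha$ does not contain $\omega$, and
\item each system $\EE$ in $\alpha$ has at most one solution of each duration from each state.
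\end{itemize}
The last condition holds for ordinary systems and for systems such as $\mathit{fly}$.

Let $\pi_0\equiv(\now\mathit{false})\U\pi$, and let $\pi_0,\dots,\pi_m$ be its until and since subformulas outside the scope of $\mathsf{now}$. Fresh nullary real symbols $c_j$ and $\bar c_j$ hold the truth value of $\pi_j$ just before and just after the current piece, with $1$ meaning true. For a piece with local time domain $I$, define $\varrho^\flat(\zeta)$ by recursion. It commutes with $\neg$ and $\wedge$, and $\trm$ becomes $w=1$. For $\pi_j\equiv\varrho_1\U\varrho_2$, put
\begin{align*}
\pi_j^\flat(\zeta)\equiv{}&\exists\xi{\in}I\,\bigl(\zeta<\xi\wedge\varrho_2^\flat(\xi)\wedge\forall\eta{\in}I\,(\zeta<\eta<\xi\to\varrho_1^\flat(\eta))\bigr)\\
&\vee\bigl(\bar c_j=1\wedge\forall\eta{\in}I\,(\zeta<\eta\to\varrho_1^\flat(\eta))\bigr).
\end{align*}
For since, reverse the order and use $c_j$ in place of $\bar c_j$. Let $B_j$ be $\pi_j^\flat(\zeta)$ with the comparisons to $\zeta$ replaced by $\mathit{true}$. Let $K$ be the conjunction of $c_j=1\leftrightarrow B_j$ for the until formulas and $\bar c_j=1\leftrightarrow B_j$ for the since formulas.

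We need three versions of $K$. In $K^0$, we take $I=\{0\}$ and $(\now\phi)^\flat(\zeta)\equiv\phi$. In $K^r_\EE$ and $K^\infty_\EE$, we take $I=[0,r]$ and $I=[0,\infty)$, with a fresh nullary symbol $r$, and
\[
(\now\phi)^\flat(\zeta)\equiv\dia{t:=0;(\EE,t'=1)}(t=\zeta\wedge\phi).
\]
Put $\mathit{check}(K)\equiv(\bar{\vv c}:=\ast;\,?K;\,\vv c:=\bar{\vv c})$. Let $\mathit{Start}$ say that $c_j\ne1$ for all since formulas, and let $\mathit{End}$ say that $c_j\ne1$ for all until formulas. Define $\tilde\beta$ and $\widetilde\Div_\beta$ by the recursion of Fig.~\ref{fig:instr}, with these changes:
\begin{itemize}
\item $\tick$ becomes $\mathit{check}(K^0)$.
\item $\EE\dom\chi$ is instrumented as $r:=\ast;\mathit{check}(K^r_\EE);t:=0;(\EE,t'=1\dom\chi);\,?t=r$.
\item For tests and evolutions, $\widetilde\Div$ is $\neg\chi\wedge\dia{\mathit{check}(K^0)}\mathit{End}$.
\item For $(\EE\dom\chi)^\infty$, the second disjunct of $\widetilde\Div$ is
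\[
\bigl(\forall u\,\dia{t:=0;(\EE,t'=1\dom\chi)}\,t\ge u\bigr)\wedge\dia{\mathit{check}(K^\infty_\EE)}\mathit{End}.
\]
\end{itemize}
The axiom for simple modalities is
\begin{multline*}
(\mathit{mon})\quad\dia\alpha\pi\leftrightarrow\exists w\,\dia{\vv c:=\ast;\,?(\mathit{Start}\wedge c_0=1)}\\
\bigl((w=1\wedge\dia{\tilde\alpha}\mathit{End})\vee(w=0\wedge\widetilde\Div_\alpha)\bigr).
\end{multline*}
It uses no coding and no set quantifiers, and it adds only a clock to the differential equations.

\begin{theorem}[Finite Monitors]\label{thm:monitor}
Axiom $\mathit{mon}$ is valid for simple modalities. A valid formula whose temporal modalities are all simple is derivable, with $\mathit{mon}$ in place of $\mathit{tape}$, from valid FOQD formulas. If it is ordinary, valid FOD formulas suffice.
\end{theorem}

Formulas of dTL$^2$ are ordinary and have only simple temporal modalities, once their evolutions are read as $(\EE\dom\chi)^\infty$. So Theorem~\ref{thm:monitor} axiomatizes dTL$^2$ with loops relative to FOD. It does not decide whether the particular rules of~\cite{JeanninP14} are complete.

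Finitely many bits cannot handle quantifiers in trace formulas. Let $\nu^a$ be the trace of $x:=a;x:=0$ from a fixed state with $x=0$. For positive integers $a,b$, the trace $\nu^a\circ\nu^{-b}$ satisfies $\forall u\,(\Diamond\,\now x=u\to\Diamond\,\now x=-u)$ iff $a=b$. If a monitor passed only finitely many values from the first half to the second, two accepting runs with different $a$ would pass the same value. Splicing them would give an accepting run with $a\ne b$.

\section{Conclusions and Future Work}
Relative completeness for distributed hybrid systems extends from invariants to first-order, real-time CTL$^\ast$ with past, over finite and infinite traces. One axiom reduces the temporal modality to non-temporal reasoning. For ordinary hybrid systems, the same axiom works relative to ordinary differential equations, and for simple modalities a finite monitor can replace it.

We have not determined whether Theorem~\ref{thm:complete} survives when the oracle is limited to equations with unique solutions, or when states are required to have finite support. It would also be useful to extend the finite monitors to $\alpha^\omega$, which calls for a rule for fair termination.

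\appendix
\section{Proof of Conservative Extension}
\begin{proof}[of Proposition~\ref{prop:cons}]
On programs without $\infty$ and $\omega$, Definition~\ref{def:traces} gives the traces of QdTL, under the convention stated after it. Our positions correspond, by the shift $T_n$, to the positions of~\cite{Hou12} whose state is not $\Lambda$. Since $(0,0)$ is the least position, $\Diamond\,\now\phi$ holds there iff $\phi$ holds at some position, and dually for $\Box$. The clauses for state formulas agree, so the claim follows by induction on formulas.\qed
\end{proof}

\section{Proof of Soundness and Completeness}
\subsection{Proof of Soundness}
\begin{proof}[of Lemma~\ref{lem:set}]
The equation in~(\ref{eq:set}) changes only $h$, and no program in $F^h$ changes $h$. So it suffices to find, for any $\sigma$ and any relation $X$, a solution on $[0,1]$ from $\sigma$ at whose end $h(\vv x,0)=1$ holds exactly for $\vv x\in X$.

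Fix $\vv x$ and $u\in[0,1)$. Borel's lemma~\cite[Thm.~1.2.6]{Hormander} says that every real sequence is the sequence of derivatives at $0$ of a smooth function on $\RR$. Choose a smooth $y$ with $y^{(n)}(0)=\sigma(h)(\vv x,u+n)$ for all $n\ge0$. All derivatives of $e^{-1/\zeta^2}$ vanish at $0$. By adding a multiple of this function, we arrange that $y(1)=1$ if $\vv x\in X$ and $y(1)=0$ otherwise. Put $y_n=y^{(n)}$ for $n\ge0$, and successively for $n=-1,-2,\dots$ put
\[
y_n(\zeta)=\sigma(h)(\vv x,u+n)+\int_0^\zeta y_{n+1}(\xi)\,d\xi.
\]
Then $y_n'=y_{n+1}$ for all integers $n$. Each real is uniquely of the form $u+n$. Giving $h(\vv x,u+n)$ the value $y_n(\zeta)$ at time $\zeta$ thus defines the required solution.\qed
\end{proof}

For the next three lemmas, fix $\alpha$, $\pi$, and arbitrary relations $P,\vv H$. Write $\sigma[a,b]$ for $\sigma$ with $k,t$ set to $a,b$. A trace $\nu$ \emph{follows the tape from} $(a,b)$ if $\nu(n,c)\models M(a+n,b+c)$ at each of its positions $(n,c)$. We repeatedly use the following consequence of the definition of $M$.
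\begin{equation}\label{eq:det}
\text{Two states that satisfy $M(a,b)$ for the same $a,b$ agree on $\vv f$.}
\end{equation}

\begin{lemma}\label{lem:runs}
Let $\beta$ be a subprogram of $\alpha$, let $\sigma$ be a state, and let $a,b\in\RR$. Let $\mathcal T$ be the set of traces of $\beta$ that start in $\sigma$ and follow the tape from $(a,b)$.
\begin{enumerate}
\item $\check\beta$ leads from $\sigma[a,b]$ exactly to the states $(\last\nu)[a+|\nu|,b+\|\nu\|]$ with $\nu\in\mathcal T$ terminating.
\item $\sigma[a,b]\models\Div_\beta$ iff there is a non-terminating $\nu\in\mathcal T$ such that, if $\nu$ aborts, its last position $(n,c)$ satisfies $L(a+n,b+c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are by induction on $\beta$.

(1) A $\tick$ checks one piece of duration $0$ and counts it. This settles assignments and tests. The solutions of $\EE,t'=1$ from $\sigma[a,b]$ are the solutions of $\EE$ from $\sigma$, with $k=a$ and $t=b+\zeta$ at time $\zeta$. They stay within $M(k,t)$ iff they follow the tape. This settles evolutions. The case $\cup$ is immediate. A concatenation $\nu\circ\varsigma$ follows the tape from $(a,b)$ iff $\nu$ does so and $\varsigma$ follows it from $(a+|\nu|,b+\|\nu\|)$. This settles sequences and repetitions, where the extra $\tick$ accounts for the trace of $?\mathit{true}$. The operators $\infty$ and $\omega$ add no terminating traces.

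(2) Assignments always terminate. The only possible non-terminating trace of a test or an evolution is $(\hat\sigma,\Lambda)$. It exists iff $\sigma\not\models\chi$, and its only position is $(0,0)$. The case $\cup$ is immediate. A non-terminating trace of $\gamma_1;\gamma_2$ is one of $\gamma_1$, or a terminating trace of $\gamma_1$ followed by a non-terminating trace of $\gamma_2$. A non-terminating trace of $\gamma^\ast$ consists of zero or more terminating traces of $\gamma$ followed by a non-terminating one. These two cases follow from (1) and the induction hypothesis.

For $\gamma^\infty$, we must show that $\forall u\,\dia{\check\gamma}\,t\ge u$ holds iff $\mathcal T$ contains a solution on $[0,\infty)$. The restrictions of such a solution witness the formula. Conversely, the formula gives arbitrarily long solutions from $\sigma$ within $\chi$ that follow the tape. By~(\ref{eq:det}), any two agree wherever both are defined. Their union is the required solution.

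For $\gamma^\omega$, we must show that $\mathit{Rep}_\gamma$ holds iff $\mathcal T$ contains an infinite concatenation $\nu^0\circ\nu^1\circ\cdots$ of terminating traces of $\gamma$. If $\mathit{Rep}_\gamma$ holds, we can successively choose infinitely many runs of $\check\gamma$, starting from $\sigma[a,b]$, each of which ends in a state satisfying $X(k,t)$. Part (1) turns them into the $\nu^j$.

Conversely, let the $\nu^j$ be given. Put $a_j=a+\sum_{l<j}|\nu^l|$, $b_j=b+\sum_{l<j}\|\nu^l\|$, and
\begin{equation}\label{eq:X}
X=\{(a_j,b_j):j\in\NN\}.
\end{equation}
Then $X(k,t)$ holds in $\sigma[a,b]$. Suppose $\check\gamma^\ast$ leads from there to a state $\tau$ in which $(k,t)=(a_j,b_j)$. We claim that $\tau=(\first\nu^j)[a_j,b_j]$. If $j=0$, no iteration took place, since each iteration increases $k$. If $j>0$, at least one took place, so $\tau\models M(a_j-1,b_j)$ by (1). The state $\last\nu^{j-1}=\first\nu^j$ satisfies the same formula. By~(\ref{eq:det}), the two states agree on $\vv f$, and outside $\vv f,k,t$ both agree with $\sigma$. This proves the claim. By (1) applied to $\nu^j$, we get $\tau\models\dia{\check\gamma}X(k,t)$.\qed
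\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that $W$ holds, that $\nu$ follows the tape from $(0,0)$, and that the last position of $\nu$, if there is one, satisfies $L$. Then $P$ is the set of positions of $\nu$.
\end{lemma}
\begin{proof}
All positions lie in $P$, because $M$ implies $P$. Conversely, let $(a,b)\in P$, so $a,b\ge0$. If $\nu$ has a last piece $\nu_n$, then $a\le n$. For bounded $\nu_n$ this follows from $L$. For unbounded $\nu_n$, the inequality $a>n$ and $W$ would make $b$ an upper bound for all times of $\nu_n$. Hence $j=\lfloor a\rfloor$ is always the index of a piece. Since $(j,T_j)\in P$ and $W$ excludes $j<a<j+1$, we have $a=j$.

Next, $b\ge T_j$. For $j=0$ this is $b\ge0$, and for $j>0$ it follows from $W$ and $(j-1,T_j)\in P$. If a further piece exists, $W$ and $(j+1,T_{j+1})\in P$ give $b\le T_j+r_j$. If $\nu_j$ is the last piece, it is either unbounded or $L$ gives the same inequality. So $(a,b)$ is a position.\qed
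\end{proof}

\begin{lemma}\label{lem:read}
Let $\nu\in\mu(\alpha)$ start in $\sigma$ and follow the tape from $(0,0)$. Suppose that $P$ is its set of positions, and that $w=1$ iff $\nu$ terminates. Then for every position $p$, we have $\sigma\models\pi^\sharp(p)$ iff $\nu,p\models\pi$.
\end{lemma}
\begin{proof}
We use induction on $\pi$, for all $\nu$ and $\sigma$ at once. Along $\nu$, the state changes only through assignments and evolutions of $\alpha$, and initial parts of solutions are solutions. So $\any$ leads from $\sigma$ to $\nu(p)$, which satisfies $M(p)$. As $\any$ changes only $\vv f$, by~(\ref{eq:det}) it leads to no other state satisfying $M(p)$. This proves the case $\now\phi$. The other atoms and the Boolean cases are immediate. For $\exists i$, the variable $i$ does not occur in $\alpha$ or $M$. Hence $\nu_i^e$ is a trace of $\alpha$ from $\sigma_i^e$ that satisfies the same hypotheses. Since $P$ is the set of positions, the translations of $\U$ and $\Si$ restate Definition~\ref{def:val}.\qed
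\end{proof}

\begin{proof}[of Theorem~\ref{thm:sound}]
Consider $\mathit{tape}$, with set quantifiers read by Lemma~\ref{lem:set}. Suppose $\nu$ witnesses $\sigma\models\dia\alpha\pi$. Let $P$ be its set of positions, let $H_f(p,\cdot)$ be the graph of $f$ in $\nu(p)$ for $p\in P$ and empty otherwise, and let $w$ be $1$ if $\nu$ terminates and $0$ if not. Then $W$ holds, $\nu$ follows the tape from $(0,0)$, and its last position, if any, satisfies $L$. For terminating $\nu$ that position is $(|\nu|-1,\|\nu\|)$. Lemmas~\ref{lem:runs} and~\ref{lem:read} now give the right-hand side.

Conversely, let $P,\vv H,w$ witness the right-hand side in $\sigma$. Lemma~\ref{lem:runs} gives a trace $\nu\in\mu(\alpha)$ from $\sigma$ that follows the tape from $(0,0)$ and terminates iff $w=1$. If $\nu$ has a last position, then $\nu$ terminates or aborts, and in both cases that position satisfies $L$. By Lemmas~\ref{lem:cover} and~\ref{lem:read}, $\nu,(0,0)\models\pi$.

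For $\dia{:=}$, take any state and reinterpret the fresh symbol $g$ as the value of $f$ after the assignment. This does not affect the conclusion. It makes $\mathit{Upd}(g)$ true and gives $\phi_f^g$ the truth value that $\phi$ has after the assignment. So the premise yields the conclusion. Axiom $\dia{{:}\ast}$ restates the semantics of a choice. Axioms $\dia\infty$ and $\dia\omega$ hold because the programs on both sides have the same terminating traces. The relation ``leads to'' interprets $?$, $\cup$, $;$, and $\ast$ as test, union, composition, and reflexive transitive closure. The remaining rules are the standard sound rules for this relational semantics. In $\mathit{con}$, the premise is applied $\max(0,\lceil v\rceil)$ times.\qed
\end{proof}

\subsection{Proof of Relative Completeness}
We begin with Lemma~\ref{lem:closed}, since its first part is needed here.

\begin{proof}[of Lemma~\ref{lem:closed}]
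Let $s_1,s_2,s_3$ be fresh nullary real symbols. The prefix $\dia{s_j'=1}\dia{s_j'=-1}$ can give $s_j$ any value. Let $Q$ consist of these three prefixes, and put
\[
Z(u)\equiv Q\,\bigl(s_1=s_3=0\wedge s_2=1\wedge\dia{s_1'=s_2,s_2'=-s_1,s_3'=1}(s_1=0\wedge s_3=u)\bigr).
\]
This says that $u\ge0$ and $\sin u=0$. So $\exists u\,(3<u<4\wedge Z(u)\wedge Z(nu))$ defines $n\in\NN$.

By G\"odel's theorem that computable functions are first-order definable in $(\NN,+,\cdot)$, they are definable in FOD. Fix a computable enumeration $O_0,O_1,\dots$ of the open balls in $\RR^m$ with rational center and radius. Let $C_m(z,\vv y)$ say that $\vv y\notin O_j$ for all $j\in\NN$ with $\lfloor3^{j+1}z\rfloor\equiv1\pmod3$. Each $z$ defines a closed set. Given a closed set, let $J$ index the balls disjoint from it, and take $z=\sum_{j\in J}3^{-j-1}$. The congruence then holds exactly for $j\in J$, so $z$ defines the given set.\qed
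\end{proof}

\begin{lemma}[Expressibility]\label{lem:express}
Every non-temporal formula is equivalent to a FOQD formula, and to a FOD formula if it is ordinary. This remains true if tests and domains contain non-temporal formulas.
\end{lemma}
\begin{proof}
Represent the finitely many function symbols of the given formula by a tuple $\vv X$ of relations, their graphs. Being a tuple of graphs of total functions is a first-order condition, which we impose on each tuple that represents a state. By simultaneous induction we construct formulas $\phi[\vv X]$, saying that $\phi$ holds in the state $\vv X$, and $R_\alpha(\vv X,\vv Y)$, saying that $\alpha$ leads from $\vv X$ to $\vv Y$. Variables keep their current values.

The statement ``$\theta$ has value $y$ in $\vv X$'' is first-order, by naming the values of all subterms with quantified variables. This handles atomic formulas, and it makes $R_\alpha$ first-order for assignments. Connectives and quantifiers are kept, and
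\begin{align*}
(\dia\alpha\phi)[\vv X]&\equiv\exists\vv Y\,(R_\alpha(\vv X,\vv Y)\wedge\phi[\vv Y]),\\
R_{?\chi}(\vv X,\vv Y)&\equiv\vv X=\vv Y\wedge\chi[\vv X],\\
R_{\alpha\cup\beta}(\vv X,\vv Y)&\equiv R_\alpha(\vv X,\vv Y)\vee R_\beta(\vv X,\vv Y),\\
R_{\alpha;\beta}(\vv X,\vv Y)&\equiv\exists\vv Z\,(R_\alpha(\vv X,\vv Z)\wedge R_\beta(\vv Z,\vv Y)).
\end{align*}
In the remaining cases, $\vv Z$ has one more real argument, and $\vv Z_\zeta$ is its section at $\zeta$. For $\alpha^\ast$ and $\alpha^\omega$, we assert that there are $n\in\NN$ and $\vv Z$ whose sections $\vv Z_0=\vv X,\vv Z_1,\dots,\vv Z_n=\vv Y$ are states with $R_\alpha(\vv Z_j,\vv Z_{j+1})$ for all natural $j<n$. For $\EE\dom\chi$ and $(\EE\dom\chi)^\infty$, we assert that there are $r\ge0$ and $\vv Z$ with $\vv Z_0=\vv X$ and $\vv Z_r=\vv Y$, whose sections for $0\le\zeta\le r$ are states that satisfy $\chi[\vv Z_\zeta]$ and form a solution of $\EE$. The last condition is first-order in $\vv Z$, by the $\varepsilon$-$\delta$ definition of the derivative.

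The result uses only first-order logic, the predicate $\NN$, and set quantifiers. By Lemmas~\ref{lem:set} and~\ref{lem:closed}, it can be written in FOQD. In the ordinary case, whenever one of the quantifiers above has a witness, it has one consisting of singletons, finite sets, or graphs of continuous functions on $[0,r]$. These sets are closed. So the same induction works with quantifiers over closed sets, which FOD has by Lemma~\ref{lem:closed}.\qed
\end{proof}

Write $\vdash\phi$ if $\phi$ is derivable from valid FOQD formulas. Call $\phi$ \emph{reducible} if $\vdash\phi\leftrightarrow F$ for some FOQD formula $F$. If $\phi$ is valid and reducible, then $F$ is valid by soundness, and so $\vdash\phi$. By propositional reasoning and $\exists\mathit{gen}$, reducible formulas are closed under $\neg$, $\wedge$, and $\exists i$.

\begin{lemma}\label{lem:reduce}
If $\phi$ is reducible, so is $\dia\alpha\phi$. This remains true if tests in $\alpha$ contain reducible formulas.
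\end{lemma}
\begin{proof}
We use induction on $\alpha$, for all $\phi$ at once. By $\dia{}\mathit{gen}$ we may assume that $\phi$ is a FOQD formula $F$. Reducible tests are equivalent to non-temporal ones, so Lemma~\ref{lem:express} gives a FOQD formula $G$ equivalent to $\dia\alpha F$.

For an evolution, $\dia\alpha F$ is already in FOQD. For an injective assignment to $f$ and fresh $g$, the formula $\mathit{Upd}(g)\to(G\leftrightarrow F_f^g)$ is valid and in FOQD, so $\dia{:=}$ applies. Axiom $\dia{{:}\ast}$ reduces choices to injective assignments. The cases $?$, $\cup$, $;$, and $\infty$ follow from their axioms and the induction hypothesis. By $\dia\omega$, only $\alpha=\beta^\ast$ remains.

The formula $\dia\beta G\to G$ is valid, and it is reducible by the induction hypothesis. So it is derivable, and $\mathit{ind}$ gives $\vdash\dia{\beta^\ast}G\to G$. The FOQD formula $F\to G$ is valid, so $\dia{}\mathit{gen}$ yields $\vdash\dia{\beta^\ast}F\to G$.

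For the converse, take a fresh nullary symbol $c$ and a fresh variable $v$. By Lemma~\ref{lem:express}, some FOQD formula $N(v)$ is equivalent to
\[
\dia{c:=0;(\beta;c:=c+1)^\ast}(c=v\wedge F).
\]
It says that $v\in\NN$ and that $F$ can be reached by exactly $v$ iterations of $\beta$. So $v>0\wedge N(v)\to\dia\beta N(v-1)$ is valid. It is reducible by the induction hypothesis, hence derivable. Rule $\mathit{con}$ gives $\vdash\exists v\,N(v)\to\dia{\beta^\ast}\exists v{\le}0\,N(v)$. The FOQD formulas $G\to\exists v\,N(v)$ and $(\exists v{\le}0\,N(v))\to F$ are valid. With $\dia{}\mathit{gen}$, we obtain $\vdash G\to\dia{\beta^\ast}F$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:complete}]
It suffices to show that every state formula is reducible, which we do by structural induction. Atomic formulas are in FOQD. Connectives, quantifiers, and $\dia\alpha\phi$ were treated above. For $\dia\alpha\pi$, each $\phi$ that occurs as $\now\phi$ in $\pi$ is reducible by the induction hypothesis. After expanding~(\ref{eq:set}), the right-hand side of $\mathit{tape}$ is built from these $\phi$ and from first-order formulas by connectives, quantifiers, and non-temporal modalities with first-order tests and domains. It is therefore reducible by Lemma~\ref{lem:reduce}, and so is $\dia\alpha\pi$.\qed
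\end{proof}

\section{Proofs for Ordinary Hybrid Systems and Finite Monitors}
\begin{proof}[of Theorem~\ref{thm:ordinary}]
By Lemma~\ref{lem:closed}, set quantifiers now range over closed sets. The soundness proof of $\mathit{tape}$ works for arbitrary given witnesses, and it constructs witnesses in only two places. One is the set~(\ref{eq:X}), which is closed because $a_{j+1}\ge a_j+1$. The other is the tape of a trace. There, $P$ is a union of sets $\{n\}\times I_n$ for distinct $n\in\NN$ and closed intervals $I_n$, so it is closed, also for Zeno traces. Each $H_f$ is the graph of a continuous function on $P$, so it is closed as well. Hence $\mathit{tape}$ remains valid.

For $(\&)$, polynomial differential equations have unique solutions. Consider a solution within $\chi$ that ends with $t=u$. The solutions from the same state within $\chi\wedge t\le u$ are exactly its initial parts. So the box formula holds iff $\psi$ holds all along that solution, which proves the axiom.

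For completeness, define reducibility with FOD in place of FOQD. The proof of Lemma~\ref{lem:reduce} stays within ordinary formulas, by the ordinary case of Lemma~\ref{lem:express}. The only new feature on the right-hand side of $\mathit{tape}$ is that $M(k,t)$ is a FOD formula and no longer first-order. Lemma~\ref{lem:reduce} already allows it in tests. For domains, its induction gains one base case, $\dia{\EE,t'=1\dom\chi\wedge M(k,t)}F$, which $(\&)$ turns into a FOD formula. Lemma~\ref{lem:express} covers such domains, so the loop case is unchanged. The proof of Theorem~\ref{thm:complete} now applies.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:monitor}]
As $\alpha$ does not contain $\omega$, each of its traces has finitely many pieces $\nu_0,\dots,\nu_n$. Insert \emph{cuts} $0,\dots,n+1$ into the order of positions, so that piece $\nu_l$ lies between cuts $l$ and $l+1$. Evaluate until and since formulas at a cut by clause 4 of Definition~\ref{def:val}, with witnesses and intermediate points still ranging over positions only. Then all since formulas are false at cut $0$, and all until formulas are false at cut $n+1$. Moreover, $\pi_0$ holds at cut $0$ iff $\pi$ holds at $(0,0)$.

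A \emph{labelling} gives each $\pi_j$ a truth value at each cut. Let $w$ be $1$ if $\nu$ terminates and $0$ otherwise. Call a labelling \emph{consistent} if it satisfies $\mathit{Start}$ at cut $0$, satisfies $\mathit{End}$ at cut $n+1$, and satisfies the appropriate version of $K$ in the first state of each piece $\nu_l$, with $\vv c$ and $\bar{\vv c}$ read from cuts $l$ and $l+1$.

The program $\tilde\alpha$ runs $\alpha$ and performs one $\mathit{check}$ at the start of each piece. This guesses the label of the next cut, tests $K$, and passes the label on. For an evolution, the test $?t=r$ ensures that $K$ was tested with the actual duration. The formula $\widetilde\Div_\alpha$ does the same for non-terminating traces, by the case distinction in Lemma~\ref{lem:runs}(2). In the case $\infty$, uniqueness of solutions takes the place of~(\ref{eq:det}). By induction on $\alpha$, the right-hand side of $\mathit{mon}$ thus holds in $\sigma$ iff some trace of $\alpha$ from $\sigma$ has a consistent labelling that makes $\pi_0$ true at cut $0$.

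It remains to show that the actual truth values form the one and only consistent labelling. We use induction on subformulas, showing at the same time that $\varrho^\flat(\zeta)$ gives the truth value of $\varrho$ at local time $\zeta$ of each piece. For $\now\phi$, this follows from uniqueness of solutions. The cases $\trm$, $\neg$, and $\wedge$ are immediate.

Let $\pi_j\equiv\varrho_1\U\varrho_2$, and suppose its label at cut $l+1$ is correct. Seen from cut $l$ or from a position of $\nu_l$, a witness for $\pi_j$ lies either in $\nu_l$ or beyond cut $l+1$. These two possibilities are the two disjuncts of $\pi_j^\flat$. Hence $\pi_j^\flat$ is correct throughout $\nu_l$, and $B_j$ is the truth value of $\pi_j$ at cut $l$. So the $j$th conjunct of $K$ holds iff the label at cut $l$ is correct. The $j$th conjunct of $\mathit{End}$ holds iff the label at cut $n+1$ is correct. Going backwards through the cuts, the conditions on $\pi_j$ hold iff all its labels are correct. For since formulas, we argue forwards from $\mathit{Start}$ in the same way. This proves that $\mathit{mon}$ is valid.

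For completeness, follow the proof of Theorem~\ref{thm:complete}. If all $\phi$ occurring as $\now\phi$ in $\pi$ are reducible, then Lemma~\ref{lem:reduce} shows first that the formulas $K$ are reducible, and then that the right-hand side of $\mathit{mon}$ is. If $\dia\alpha\pi$ is ordinary, so is that right-hand side, and the argument works with FOD.\qed
\end{proof}

\end{document}
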